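\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hP}{h^{\mathbb{P}}}
\newcommand{\hQ}{h^{\mathbb{Q}}}

\title{A direct proof of the alpha-robust mean-variance equilibrium for an insurer in a defaultable market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the post-default and pre-default equilibrium theorems of Zhang and He for an insurer with $\alpha$-maxmin mean-variance preferences. The setting is theirs: coefficients are constant, $\alpha\ge 1/2$, probability distortions are deterministic, claims satisfy a Gaussian-type tail condition, and default occurs at an independent exponential time. We evaluate the criterion exactly on every strategy that occurs in the definition of equilibrium, so neither a Hamilton--Jacobi--Bellman system nor a verification theorem is needed. The retention is obtained as the maximizer of one scalar function. It solves the equation of Zhang and He whenever that equation has a root, and an example shows that a root need not exist. The bond position is explicit and does not depend on the ambiguity parameters.

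\medskip
\noindent\emph{Keywords:} $\alpha$-maxmin criterion, Mean-variance equilibrium, Proportional reinsurance, Default risk
\end{abstract}

\section{Introduction}

An insurer has to decide how much of its claims to retain and how to invest its surplus. When these decisions are judged by the mean and variance of terminal wealth, a plan that is best today may be abandoned tomorrow. One therefore looks for an equilibrium, that is, a strategy which no short deviation improves to first order. Bj\"ork and Murgoci (2010) developed an extended Hamilton--Jacobi--Bellman (HJB) system for finding equilibria, and Zeng and Li (2011) applied it to reinsurance and investment. Zhao et al.\ (2016) solved the insurer's problem in a market with a defaultable bond of the type studied by Bielecki and Jang (2006).

The insurer may also distrust its model. Ghirardato et al.\ (2004) studied $\alpha$-maxmin preferences, which average the least and the most favourable evaluation. Li et al.\ (2016) introduced a mean-variance version for an insurer with L\'evy claims. Guan et al.\ (2022) carried it over to a Stackelberg game with stochastic volatility and proved verification theorems for that game. Zhang and He (2021), cited below as ZH, combined the criterion with a defaultable bond. Their main results, Theorems 4.1 and 4.2, give the equilibrium strategy, its value and the extremal distortions after and before default.

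The proofs known to us for these $\alpha$-maxmin problems all use the extended HJB system. In ZH, an affine ansatz for six unknown functions leads to equations for twelve coefficients, and the bond position is left coupled to two of them. A verification theorem then has to turn the solution into an equilibrium. ZH refer its proof to Li et al.\ (2016) and Bj\"ork and Murgoci (2010). Among its hypotheses is that the distortions found from the HJB system are extremal for the original criterion, which needs a further argument.

In this paper we compute the criterion itself. The candidate and its perturbations are all deterministic, except that the bond is dropped at default. For such strategies terminal wealth has two independent random parts. The first has independent increments and carries all the ambiguity, so it can be optimized pointwise. The second depends only on the default time and is handled by completing a square. Apart from Girsanov's theorem and the first two moments of stochastic integrals, the proof uses two scalar inequalities and one linear differential equation.

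The ingredients have earlier sources. Christiansen and Steffensen (2013) and B\"auerle and Rieder (2013) reduced mean-variance problems over deterministic strategies to deterministic control problems. The expected future gain that corrects our bond position plays the role of the anticipated portfolio gain of Basak and Chabakauri (2010). The two inequalities are the classical Fenchel--Young inequalities for the square and the entropy. The stock and reinsurance formulas go back to Li et al.\ (2016), and the bond problem without ambiguity to Zhao et al.\ (2016). Our contribution is the direct proof, together with two corrections to ZH. First, their equation for the retention can be unsolvable under their assumption, so we define the retention in a way that covers this case too (Remark \ref{rem:root}). Second, the bond position does not vary with $\alpha$, contrary to their numerical discussion.

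Sections 2 and 3 recall the model and the problem and split the criterion. Section 4 proves the two theorems. Section 5 reads off the effects of the parameters, and Section 6 concludes.

\section{The model}

Fix a horizon $T$. Under the reference measure $\mathbb P$, let $W_1,W_2$ be standard Brownian motions, let $N$ be a Poisson random measure on $[0,T]\times(0,\infty)$ with intensity $du\,v(dz)$, and let the default time $\tau$ be exponential with rate $\hP>0$. These four objects are independent, as the generator (3.7) of ZH presupposes. We put $H(u)=\mathbf 1_{\{\tau\le u\}}$ and use the augmented filtration of $(W_1,W_2,N,H)$.

\subsection{Surplus process}

The points of $N$ are the claims, and $m=\int_0^\infty z\,v(dz)\in(0,\infty)$ is their expected amount per unit time. The insurer and the reinsurer charge loadings $\theta$ and $\eta$, where $\eta>\theta>0$. With retention $\pi_q\ge0$ and diffusion coefficient $\sigma_1$, the surplus satisfies
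\[
dR(u)=[\theta-\eta+(1+\eta)\pi_q(u)]\,m\,du+\sigma_1\,dW_1(u)-\pi_q(u)\int_0^\infty z\,N(du,dz).
\]

\subsection{Financial market}

Cash earns interest at rate $r>0$. The stock has return $\mu\,du+\sigma_2(\rho\,dW_1+\hat\rho\,dW_2)$, where $\sigma_2>0$, $|\rho|\le1$ and $\hat\rho=\sqrt{1-\rho^2}$. The defaultable bond matures after $T$. It earns $r+\delta$ until $\tau$ and then loses a fraction $\zeta\in(0,1]$ of its value. (For $\zeta=0$ see Remark \ref{rem:other}.) The spread is $\delta=\zeta\hQ$, where $\hQ\ge\hP$ is the risk-neutral default intensity, and we write $\Delta=\hP/\hQ$. The process
\[
M(u)=H(u)-\int_0^u\hP(1-H(s))\,ds
\]
is a martingale with $d\langle M\rangle=\hP(1-H)\,du$.

\subsection{Wealth process}

Let $\pi_s$ and $\pi_p$ be the amounts held in the stock and in the defaultable bond, with $\pi_p=0$ after default. The wealth under $\pi=(\pi_s,\pi_p,\pi_q)$ solves
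\begin{equation}\label{wealth}
\begin{aligned}
dX^\pi={}&rX^\pi du+dR+\pi_s\big[(\mu-r)\,du+\sigma_2(\rho\,dW_1+\hat\rho\,dW_2)\big]\\
&+\zeta\pi_p\big[\hQ(1-H)\,du-dH\big].
\end{aligned}
\end{equation}
This is equation (2.4) of ZH, written with uncompensated jumps.

Put $I(\kappa)=\kappa\ln\kappa-\kappa+1\ge0$ and fix ambiguity levels $\beta_1,\beta_2,\beta_3>0$. The set $\Theta$ of distortions consists of the deterministic Borel functions $\phi=(\phi_1(u),\phi_2(u),\phi_3(u,z))$, with $\phi_3<1$, whose penalty
\[
h_\beta(\phi(u))=\frac{\phi_1(u)^2}{2\beta_1}+\frac{\phi_2(u)^2}{2\beta_2}+\frac1{\beta_3}\int_0^\infty I(1-\phi_3(u,z))\,v(dz)
\]
is integrable on $[0,T]$. The density of the measure $\mathbb Q^\phi$ is the stochastic exponential of
\[
-\int\phi_1\,dW_1-\int\phi_2\,dW_2-\iint\phi_3\,\big(N(du,dz)-v(dz)\,du\big).
\]
Girsanov's theorem (\O ksendal and Sulem, 2007, Chapter 1) says that under $\mathbb Q^\phi$ each $W_i+\int_0^\cdot\phi_i\,du$ is a Brownian motion and $N$ is a Poisson random measure with intensity $(1-\phi_3)\,du\,v(dz)$. The density is a product of a function of $W_1$, a function of $W_2$ and a function of $N$. Hence $W_1,W_2,N,\tau$ remain independent, and the law of $\tau$ is unchanged.

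\begin{defn}
A strategy is \emph{admissible} if it is predictable, has $\pi_q\ge0$, is square integrable under the two extremal measures in \eqref{crit} below, and gives a unique strong solution of \eqref{wealth}. A \emph{schedule} is a strategy $(\pi_s(u),\pi_p(u)\mathbf 1_{\{u\le\tau\}},\pi_q(u))$ in which $\pi_s$, $\pi_p$ and $\pi_q\ge0$ are bounded deterministic Borel functions.
\end{defn}

A schedule is predictable and square integrable under every measure, and \eqref{wealth} is linear. So schedules meet all these requirements.

\section{Problem formulation}

Fix a risk aversion $\gamma>0$ and an ambiguity attitude $\alpha\in[\frac12,1]$, and put $\hat\alpha=1-\alpha$. Given $X^\pi(t)=x$ and $H(t)=h\in\{0,1\}$, write $U^\phi(\xi)=\E^\phi[\xi]-\frac\gamma2\Var^\phi[\xi]$ for the conditional mean-variance value of $\xi$ under $\mathbb Q^\phi$. The criterion is
\begin{equation}\label{crit}
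\begin{aligned}
J_\alpha^\pi(t,x,h)={}&\alpha\inf_{\phi\in\Theta}\Big\{U^\phi(X^\pi(T))+\int_t^Th_\beta(\phi(u))\,du\Big\}\\
&+\hat\alpha\sup_{\phi\in\Theta}\Big\{U^\phi(X^\pi(T))-\int_t^Th_\beta(\phi(u))\,du\Big\}.
\end{aligned}
\end{equation}

\begin{defn}\label{def:eq}
Let $\pi^*$ be an admissible feedback strategy. Given $t<T$ and a constant $\tilde\pi\in\mathbb R\times\mathbb R\times[0,\infty)$, let $\pi^\epsilon$ use $\tilde\pi$ on $[t,t+\epsilon)$, with no bond after default, and $\pi^*$ on $[t+\epsilon,T]$. We call $\pi^*$ an \emph{equilibrium strategy} if, for all $(t,x,h)$ and $\tilde\pi$,
\begin{equation}\label{eq}
\liminf_{\epsilon\downarrow0}\frac{J_\alpha^{\pi^*}(t,x,h)-J_\alpha^{\pi^\epsilon}(t,x,h)}{\epsilon}\ge0.
\end{equation}
\end{defn}

\begin{assumption}\label{ass}
We have $\int_0^1z\,v(dz)<\infty$, and $\int_1^\infty e^{cz^2}v(dz)<\infty$ for some $c>0$.
\end{assumption}

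This is Assumption 3.1(1) of ZH, and it is in force from now on. It is the case to which their formulas belong, since their extremal $\phi_3$ depends on $z$. Remark \ref{rem:other} treats their other case.

If $\pi^*$ is a schedule, then so is every $\pi^\epsilon$. To prove that a schedule is an equilibrium, we therefore need the criterion only on schedules. Put $a(u)=e^{r(T-u)}$, and describe a schedule by the deterministic functions
\[
y=a\pi_s,\qquad \ell=a\zeta\pi_p,\qquad q=a\pi_q .
\]
Its exposures to $W_1$ and $W_2$ are $c_1=\sigma_1a+\sigma_2\rho y$ and $c_2=\sigma_2\hat\rho y$. Define
\begin{align*}
Z&=\int_t^T\big[(\mu-r)y+(\theta-\eta)ma+(1+\eta)mq\big]du
+\sum_{i=1}^2\int_t^Tc_i\,dW_i-\int_t^T\!\!\int_0^\infty qz\,N(du,dz),\\
D&=\int_t^T\ell\,\big[\hQ(1-H)\,du-dH\big].
\end{align*}

\begin{lem}\label{lem}
For every schedule, $X^\pi(T)=a(t)x+Z+D$ and
\begin{equation}\label{split}
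J_\alpha^\pi(t,x,0)=J_\alpha^\pi(t,x,1)+K_t(\ell),\qquad
K_t(\ell):=\E[D\mid\tau>t]-\frac\gamma2\Var[D\mid\tau>t].
\end{equation}
The same distortions are extremal in \eqref{crit} for $h=0$ and for $h=1$.
\end{lem}

\begin{proof}
Integrating $d(aX^\pi)$ gives the first claim. The variable $Z$ is a function of the increments of $(W_1,W_2,N)$ after $t$, and $D$ is a bounded function of $\tau$ that vanishes if $h=1$. Under every $\mathbb Q^\phi$ they are independent, and the law of $D$ does not depend on $\phi$. Means and variances add, so passing from $h=1$ to $h=0$ adds the constant $K_t(\ell)$ to both braces in \eqref{crit}.
\end{proof}

\section{Solution to the optimization problem}

\subsection{Post-default case: $h=1$}

For $b,\varphi\in\mathbb R$ and $\beta,\kappa>0$ we have
\begin{equation}\label{young}
b\varphi-\frac{\varphi^2}{2\beta}\le\frac{\beta b^2}{2},\qquad
b\kappa-\frac{I(\kappa)}{\beta}\le\frac{e^{\beta b}-1}{\beta},
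\end{equation}
with equality exactly at $\varphi=\beta b$ and $\kappa=e^{\beta b}$. Indeed, the left sides are strictly concave and these are their critical points. We also note that
\begin{equation}\label{ent}
I(e^{\pm b})\le be^b\qquad(b\ge0).
\end{equation}

\paragraph{Step 1: the distortions.}
Fix a schedule and put $w_q(z)=qz+\frac\gamma2q^2z^2$. The mean and variance formulas for Wiener and Poisson integrals of deterministic functions give
\begin{equation}\label{UZ}
\begin{aligned}
U^\phi(Z)=\int_t^T\Big\{&(\mu-r)y+(\theta-\eta)ma+(1+\eta)mq-\frac\gamma2(c_1^2+c_2^2)\\
&-c_1\phi_1-c_2\phi_2-\int_0^\infty w_q\,(1-\phi_3)\,v(dz)\Big\}du .
\end{aligned}
\end{equation}
These moments are finite for every $\phi\in\Theta$. To see this, take $b=z+z^2$ and $\beta<c$ in the second inequality of \eqref{young}. By Assumption \ref{ass}, it shows that $(z+z^2)(1-\phi_3)$ is integrable for $du\,v(dz)$.

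Only the second line of \eqref{UZ} contains $\phi$. Call its integrand $L(\phi)$. Applying \eqref{young} with $b=c_1,c_2,w_q$, and then with their negatives, we get
\begin{align*}
L(\phi)+h_\beta(\phi)&\ge-\frac{\beta_1c_1^2+\beta_2c_2^2}{2}-\int_0^\infty\frac{e^{\beta_3w_q}-1}{\beta_3}\,v(dz),\\
L(\phi)-h_\beta(\phi)&\le\frac{\beta_1c_1^2+\beta_2c_2^2}{2}-\int_0^\infty\frac{1-e^{-\beta_3w_q}}{\beta_3}\,v(dz).
\end{align*}
The respective equality cases of \eqref{young} are
\begin{equation}\label{phi}
\underline\phi=\big(\beta_1c_1,\ \beta_2c_2,\ 1-e^{\beta_3w_q}\big),\qquad
\overline\phi=\big(-\beta_1c_1,\ -\beta_2c_2,\ 1-e^{-\beta_3w_q}\big).
\end{equation}
If we set their third components to zero for $z>j$, we obtain elements of $\Theta$, by \eqref{ent} and the boundedness of the schedule. Let $j\to\infty$. By monotone convergence, the two bounds, integrated over $[t,T]$, are the infimum and the supremum over $\Theta$. The supremum is finite, while the infimum may be $-\infty$.

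Weighting them by $\alpha$ and $\hat\alpha$ gives the exact formula
\begin{equation}\label{J1}
J_\alpha^\pi(t,x,1)=a(t)x+\int_t^T\big[(\theta-\eta)ma(u)+f(u,y(u))+g(q(u))\big]du,
\end{equation}
where, with $\gamma_i=\gamma+(2\alpha-1)\beta_i>0$,
\begin{align*}
f(u,y)&=(\mu-r)y-\frac{\gamma_1}2\big(\sigma_1a(u)+\sigma_2\rho y\big)^2-\frac{\gamma_2}2(\sigma_2\hat\rho y)^2,\\
g(q)&=(1+\eta)mq-\int_0^\infty G(w_q(z))\,v(dz),\qquad
G(w)=\frac{\alpha(e^{\beta_3w}-1)+\hat\alpha(1-e^{-\beta_3w})}{\beta_3}.
\end{align*}

\paragraph{Step 2: the stock and the retention.}
Put $\Gamma=\gamma_1\rho^2+\gamma_2\hat\rho^2>0$. The concave quadratic $f(u,\cdot)$ has its maximum at
\[
y^*(u)=\frac{\mu-r-\gamma_1\sigma_1\sigma_2\rho\,a(u)}{\sigma_2^2\Gamma}.
\]
For $g$, Tonelli's theorem gives
\begin{equation}\label{Psi}
g(q)=\int_0^q\big[(1+\eta)m-\Psi(p)\big]dp,\qquad
\Psi(q):=\int_0^\infty(z+\gamma qz^2)\,G'(w_q(z))\,v(dz)\in(0,\infty].
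\end{equation}
Since $\alpha\ge\frac12$, the function $G'(w)=\cosh\beta_3w+(2\alpha-1)\sinh\beta_3w$ increases from $1$ on $[0,\infty)$. So $\Psi$ increases to $\infty$, strictly where it is finite, and is left-continuous by monotone convergence. By Assumption \ref{ass} and dominated convergence, it is finite and continuous near $0$, with $\Psi(0)=m$. Hence
\begin{equation}\label{qstar}
q^*:=\max\{q\ge0:\Psi(q)\le(1+\eta)m\}
\end{equation}
exists and is positive. The integrand of $g$ in \eqref{Psi} is positive before $q^*$ and negative after it, so $q^*$ is the unique maximizer of $g$.

By \eqref{J1}, the choice $(y,q)=(y^*,q^*)$ maximizes $J^\pi_\alpha(t,x,1)$ over all schedules. For this choice the distortions \eqref{phi} belong to $\Theta$ without truncation. Indeed, $w_q\le q(z+\gamma qz^2)$ and $e^{\beta_3w}\le2G'(w)$, so \eqref{ent} gives
\[
\int_0^\infty I(e^{\pm\beta_3w_{q^*}})\,v(dz)\le2\beta_3q^*\Psi(q^*)<\infty .
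\]
We have proved the following theorem.

\begin{thm}\label{thm:post}
Let Assumption \ref{ass} hold, and let $h=1$.

(1) The strategy with $\pi_p^*=0$ and
\begin{equation}\label{post}
\pi_q^*(t)=q^*e^{-r(T-t)},\qquad
\pi_s^*(t)=\frac{(\mu-r)e^{-r(T-t)}-[\gamma+(2\alpha-1)\beta_1]\sigma_1\sigma_2\rho}
{\sigma_2^2\,[\gamma+(2\alpha-1)(\beta_1\rho^2+\beta_2\hat\rho^2)]}
\end{equation}
maximizes $J_\alpha^\pi(t,x,1)$ over all schedules, for every $(t,x)$. In particular it satisfies the equilibrium condition \eqref{eq}.

(2) Its value is $J_\alpha^{\pi^*}(t,x,1)=e^{r(T-t)}x+B_1(t)$, where
\[
B_1(t)=\int_t^T\Big\{(\theta-\eta)ma(u)+g(q^*)-\frac{\gamma_1\sigma_1^2a(u)^2}{2}
+\frac{[\mu-r-\gamma_1\sigma_1\sigma_2\rho\,a(u)]^2}{2\sigma_2^2\Gamma}\Big\}du .
\]

(3) The infimum and the supremum in \eqref{crit} are attained by the distortions \eqref{phi} with $y=y^*$ and $q=q^*$.
\end{thm}

\begin{rem}\label{rem:root}
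The stock position, the value and the distortions are those of (4.17), (4.13) and (4.18)--(4.19) in ZH. Their equation (4.16) for the retention, after a missing $r$ is restored in one exponent, reads
\begin{equation}\label{root}
\Psi\big(a(t)\pi_q^*(t)\big)=(1+\eta)m .
\end{equation}
By strict monotonicity, any nonnegative solution is the retention in \eqref{post}. So Theorem \ref{thm:post} gives their theorem whenever their equation defines a strategy. This is the case if $\Psi$ is finite somewhere beyond $q^*$, because $\Psi$ is then continuous at $q^*$. For example, it suffices that Assumption \ref{ass} hold for every $c$.

Assumption \ref{ass} alone does not guarantee a root. Take $\gamma=\beta_3=1$ and $v(dz)=z^{-4}e^{-z-z^2/2}\mathbf 1_{\{z\ge1\}}dz$. From $\frac12e^w\le G'(w)\le e^w$ we get $\Psi(1)\le\frac32$, and $\Psi(q)=\infty$ for $q>1$. If $\eta$ is so large that $(1+\eta)m>\frac32$, then \eqref{root} has no nonnegative solution. Theorem \ref{thm:post} still applies, with $q^*=1$.
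\end{rem}

\subsection{Pre-default case: $h=0$}

By Lemma \ref{lem}, only $K_t(\ell)$ remains to be studied. Put
\[
k=\frac{\hQ-\hP}{\gamma\hP}=\frac{1-\Delta}{\gamma\Delta}.
\]

\paragraph{Step 1: the value of a bond position.}
For a bounded Borel function $\ell$, let
\begin{equation}\label{n}
n(u)=(\hQ-\hP)\int_u^Te^{-\hP(s-u)}\ell(s)\,ds .
\end{equation}
Equivalently, $n'=\hP n-(\hQ-\hP)\ell$ almost everywhere and $n(T)=0$. The product rule gives
\[
d[(1-H)n]+\ell\,\big[\hQ(1-H)\,du-dH\big]=-(\ell+n)\,dM .
\]
Thus $D=n(t)-\int_t^T(\ell+n)\,dM$ on $\{\tau>t\}$. Given this event, $D$ has mean $n(t)$ and, by the It\^o isometry, variance $\int_t^T\hP e^{-\hP(u-t)}(\ell+n)^2du$. Inserting \eqref{n} for the mean and completing the square, we obtain
\begin{equation}\label{K}
\begin{aligned}
K_t(\ell)&=\gamma\hP\int_t^Te^{-\hP(u-t)}\Big[k\ell-\frac{(\ell+n)^2}2\Big]du\\
&=\gamma\hP\int_t^Te^{-\hP(u-t)}\Big[\frac{k^2}2-kn-\frac{(\ell+n-k)^2}2\Big]du .
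\end{aligned}
\end{equation}

\paragraph{Step 2: the equilibrium position.}
We choose $\ell^*$ so that the square vanishes, that is, $\ell^*+n^*=k$. The equation for $n$ becomes $n'=\hQ n-(\hQ-\hP)k$ with $n(T)=0$. Its unique solution gives
\begin{equation}\label{lstar}
n^*(u)=k(1-\Delta)\big(1-e^{-\hQ(T-u)}\big),\qquad
\ell^*(u)=k\big[\Delta+(1-\Delta)e^{-\hQ(T-u)}\big].
\end{equation}
Let $\pi^*$ be the schedule described by $(y^*,\ell^*,q^*)$. Let $\pi^\epsilon$ be as in Definition \ref{def:eq}, with associated functions $\ell^\epsilon$ and $n^\epsilon$. The difference $\ell^\epsilon-\ell^*$ is bounded uniformly in $\epsilon$ and vanishes on $[t+\epsilon,T]$. By \eqref{n}, $n^\epsilon-n^*$ also vanishes there, and it is uniformly $O(\epsilon)$ on $[t,t+\epsilon]$. Now \eqref{split}, Theorem \ref{thm:post}(1) and \eqref{K} give
\[
J_\alpha^{\pi^*}(t,x,0)-J_\alpha^{\pi^\epsilon}(t,x,0)\ \ge\ K_t(\ell^*)-K_t(\ell^\epsilon)
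\ \ge\ -\gamma\hP k\int_t^{t+\epsilon}|n^\epsilon-n^*|\,du\ \ge\ -C\epsilon^2,
\]
where $C$ does not depend on $\epsilon$. This proves \eqref{eq}.

Under $\ell^*$, the variable $D$ has conditional mean $n^*(t)$ and conditional variance $k^2(1-e^{-\hP(T-t)})$. Lemma \ref{lem} then supplies the value and the extremal distortions, and the proof of the second theorem is complete.

\begin{thm}\label{thm:pre}
Let Assumption \ref{ass} hold, and let $\zeta>0$.

(1) The strategy that uses \eqref{post} at all times, and holds
\begin{equation}\label{pre}
\pi_p^*(t)=\frac{1-\Delta}{\gamma\zeta\Delta}\Big[\Delta+(1-\Delta)e^{-\hQ(T-t)}\Big]e^{-r(T-t)}
\end{equation}
in the defaultable bond until default, is an equilibrium strategy.

(2) Its pre-default value is $J_\alpha^{\pi^*}(t,x,0)=e^{r(T-t)}x+B_0(t)$, where
\[
B_0(t)=B_1(t)+k(1-\Delta)\big(1-e^{-\hQ(T-t)}\big)-\frac{\gamma k^2}{2}\big(1-e^{-\hP(T-t)}\big).
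\]

(3) The distortions of Theorem \ref{thm:post}(3) are also extremal before default.
\end{thm}

\begin{rem}\label{rem:match}
ZH describe $\pi_p^*$ and $B_0$ implicitly, through four auxiliary functions $\underline b_0,\underline b_1,\overline b_0,\overline b_1$. To compare the statements, put $\underline n=\underline b_0-\underline b_1$ and $\overline n=\overline b_0-\overline b_1$. Differentiating their (4.33) and (4.34) shows that both functions solve $n'=\hP n-(\hQ-\hP)\ell$ with $n(T)=0$. So both equal \eqref{n}. Their bond equation (4.37) is $\ell+\alpha\underline n+\hat\alpha\overline n=k$, and its unique solution is therefore \eqref{lstar}. Their (4.32) becomes
\[
(B_0-B_1)'=\hP(B_0-B_1)-\gamma\hP\big[k\ell-\tfrac12(\ell+n)^2\big],\qquad (B_0-B_1)(T)=0,
\]
which is solved by the first line of \eqref{K}. Thus Theorem \ref{thm:pre} is their Theorem 4.2 with the implicit equations solved, and with the retention understood as in Remark \ref{rem:root}.
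\end{rem}

\begin{rem}\label{rem:other}
The model of ZH allows two further cases. If $\zeta=0$, then $\delta=0$ and $D=0$. The bond position is then irrelevant, and Theorem \ref{thm:post} holds in both default states.

Under their Assumption 3.1(2), $\phi_3$ may not depend on $z$, and $\lambda=v(0,\infty)$ and $m_2=\int_0^\infty z^2v(dz)$ are finite. The moments in \eqref{UZ} are finite because $\int_0^T(1-\phi_3)\,du<\infty$ by \eqref{young}. In \eqref{UZ} we may now replace $w_q(z)$ by its average $\bar w_q=(mq+\frac\gamma2m_2q^2)/\lambda$. Both proofs go through with this replacement and with $\Psi(q)=(m+\gamma m_2q)G'(\bar w_q)$. No truncation is needed, and \eqref{root} always has a root because this $\Psi$ is finite and continuous.
\end{rem}

\section{Numerical analysis}

The effects of the parameters can be read from the formulas.

\subsection{Analysis of the reinsurance strategy}

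For each $q$, the quantity $\Psi(q)$ in \eqref{Psi} is nondecreasing in $\alpha$, $\beta_3$ and $\gamma$. By \eqref{qstar} and \eqref{post}, the retention is nonincreasing in these three parameters and increasing in $t$. ZH observed these directions numerically for truncated normal claims. They hold for every claim measure that satisfies Assumption \ref{ass}.

\subsection{Analysis of the investment strategy}

The base parameters of ZH are $\alpha=0.8$, $\gamma=0.5$, $\beta_1=1$, $\beta_2=3$, $\mu=0.1$, $r=0.05$, $\sigma_1=0.5$, $\sigma_2=0.2$, $\rho=-0.5$, $\delta=0.01$, $\zeta=0.5$, $\hP=0.002$ and $T=10$. They give $\Gamma=2$, $\Delta=0.1$ and $k=18$, so that
\[
\pi_s^*(0)\approx1.07,\qquad \pi_p^*(0)\approx18.27,\qquad B_0(0)-B_1(0)\approx1.33 .
\]
Formula \eqref{pre} contains no ambiguity, stock or insurance parameter. ZH report that $\pi_p^*$ increases with $\alpha$ (their Figure 6a), and their conclusion says that it depends on the stock and insurance parameters. By Remark \ref{rem:match}, the exact solution of their own equations has neither property.

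\section{Conclusion}

With deterministic distortions and an independent default time, the $\alpha$-maxmin mean-variance criterion can be computed on all the strategies that the equilibrium condition compares. After default, the equilibrium maximizes the integrand of \eqref{J1}. Before default, it also makes the square in \eqref{K} vanish, and a deviation of length $\epsilon$ gains at most $O(\epsilon^2)$. The argument relies on this independence and on deterministic coefficients. It does not cover stochastic volatility, wealth-dependent risk aversion or ambiguity about the default intensity.

\begin{thebibliography}{99}

\bibitem{BC} Basak, S., Chabakauri, G., 2010. Dynamic mean-variance asset allocation. Review of Financial Studies 23, 2970--3016.

\bibitem{BR} B\"auerle, N., Rieder, U., 2013. Optimal deterministic investment strategies for insurers. Risks 1, 101--118.

\bibitem{BJ} Bielecki, T.R., Jang, I., 2006. Portfolio optimization with a defaultable security. Asia-Pacific Financial Markets 13, 113--127.

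\bibitem{BM} Bj\"ork, T., Murgoci, A., 2010. A general theory of Markovian time inconsistent stochastic control problems. Working paper, Stockholm School of Economics.

\bibitem{CS} Christiansen, M.C., Steffensen, M., 2013. Deterministic mean-variance-optimal consumption and investment. Stochastics 85, 620--636.

\bibitem{GMM} Ghirardato, P., Maccheroni, F., Marinacci, M., 2004. Differentiating ambiguity and ambiguity attitude. Journal of Economic Theory 118, 133--173.

\bibitem{GLS} Guan, G., Liang, Z., Song, Y., 2022. A Stackelberg reinsurance-investment game under $\alpha$-maxmin mean-variance criterion and stochastic volatility. arXiv:2212.14327.

\bibitem{LLX} Li, B., Li, D., Xiong, D., 2016. Alpha-robust mean-variance reinsurance-investment strategy. Journal of Economic Dynamics and Control 70, 101--123.

\bibitem{OS} \O ksendal, B., Sulem, A., 2007. Applied Stochastic Control of Jump Diffusions, 2nd ed. Springer, Berlin.

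\bibitem{ZL} Zeng, Y., Li, Z., 2011. Optimal time-consistent investment and reinsurance policies for mean-variance insurers. Insurance: Mathematics and Economics 49, 145--154.

\bibitem{ZH} Zhang, M., He, Y., 2021. Alpha-robust investment-reinsurance strategy for a mean-variance insurer under a defaultable market. arXiv:2112.04147.

\bibitem{ZSZ} Zhao, H., Shen, Y., Zeng, Y., 2016. Time-consistent investment-reinsurance strategy for mean-variance insurers with a defaultable security. Journal of Mathematical Analysis and Applications 437, 1036--1057.

\end{thebibliography}

\end{document}
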